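# Robust Learning with the HSIC-Loss Depends on the Batch Size: Exact Rates and Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The HSIC-loss fits a regression model by making its residuals independent of its inputs. It is trained on mini-batches, on which the estimator of HSIC is biased. We show that this bias is what makes the method statistically efficient. Averaged over batches of size $m$, the loss equals the empirical HSIC plus an explicit penalty, and the penalty controls sensitivity to all covariate shifts of finite $\chi^2$-divergence, smooth or not. This gives a fast-rate oracle inequality for general hypothesis classes, with no moment assumptions and an unimprovable extra term $m/n$.

For Hölder classes we determine the exact exponent of the error. The minimax rate is attained when $m=o(\sqrt n)$. Beyond $\sqrt n$, the exponent falls through an infinite sequence of jumps, one for each moment of the noise whose sampling fluctuation the model can cancel. With the full batch, or with the unbiased estimator at any batch size, the method is consistent but converges more slowly than every power of $n$.

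## 1 Introduction

A predictor is often deployed on inputs whose distribution differs from that of its training data, and about which nothing is known in advance. Greenfeld and Shalit (2020) approach this problem through the model

$$Y=f^\star(X)+\varepsilon,\qquad \varepsilon\perp\!\!\!\perp X. \tag{1}$$

If $Y-h(X)$ is independent of $X$, then no reweighting of the inputs changes the distribution of the errors of $h$. Following Mooij et al. (2009), they therefore minimize the Hilbert-Schmidt Independence Criterion (HSIC) between inputs and residuals.

Their work leaves three questions. The first is how well the learned function approximates $f^\star$. Mooij et al. (2016, Section 2.2.6) noted that even consistency might be hard to prove, and to our knowledge no nonparametric rate is known. The second is whether robustness extends beyond shifts with smooth density ratios. The third concerns the batch size. The bias of empirical HSIC is of order $1/m$, so larger batches ought to help. Greenfeld and Shalit observed the opposite and left the explanation open.

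A heuristic example shows how these questions are connected. Let $h$ differ from $f^\star$ by a rapid oscillation of amplitude $t$. A smooth kernel cannot resolve the oscillation, so it sees additional independent noise, and HSIC stays near zero. Now let $t$ vary slowly with $x$. The model can then add variance exactly where the sample happens to show too little, and obtain a *smaller* empirical HSIC than $f^\star$. This takes $t^2\approx n^{-1/2}$ and gains about $1/n$. We will see that the mini-batch bias charges $t^2/m$ for it, so the exchange is profitable once $m\gg\sqrt n$. With still larger batches it pays to cancel the fluctuation of the third moment, then the fourth, and so on.

For Lipschitz functions on $[0,1]$ and $m=n^\beta$, our main theorem gives the following rates.

| $\beta$ | $[0,\frac12)$ | $(\frac12,\frac58)$ | $(\frac58,\frac7{10})$ | $(\frac7{10},\frac34)$ | $\cdots$ | $1$ |
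|---|---|---|---|---|---|---|
| squared error | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-3/10}$ | $\cdots$ | $n^{-o(1)}$ |

We make four contributions.

1. We compute the objective of mini-batch training exactly and identify its bias as a measure of sensitivity to arbitrary covariate shifts (Lemmas 1 and 2).
2. We prove an oracle inequality for that measure without assuming (1), and show that its dependence on $m$ is sharp (Theorem 4 and Proposition 6).
3. We determine the rate over Hölder classes of any smoothness $s>d/2$ as a function of the batch size (Theorem 7).
4. We show that the full-batch and unbiased versions of the method have no polynomial rate (Theorem 7).

## 2 Background and Setup

We observe $n\ge 8$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ is not constant. Their law is $P$ and their empirical law is $P_n$. For a real function of $x$, $\|\cdot\|$ is the $L^2(P)$ norm. Constants $c,C>0$ may change from line to line. We assume that the suprema below are measurable and the minima attained.

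### 2.1 RKHS Background

We use Gaussian kernels $k$ on $\mathbb R^d$ and $l$ on $\mathbb R$, with arbitrary fixed bandwidths. Their reproducing kernel Hilbert spaces $\mathcal F$ and $\mathcal G$ consist of real-analytic functions that vanish at infinity. The feature maps $\phi$ and $\psi$ have unit norm and bounded derivatives of every order. If $\Lambda_k,\Lambda_l$ are the Gaussian spectral measures of the kernels, then for every finite signed measure $\pi$,

$$\Big\|\int\phi\otimes\psi\,d\pi\Big\|^2=\iint\Big|\int e^{i\xi\cdot x+itr}\,d\pi(x,r)\Big|^2d\Lambda_k(\xi)\,d\Lambda_l(t). \tag{2}$$

The analogous identity holds for each factor alone.

### 2.2 HSIC

For a hypothesis $h$, put $R=Y-h(X)$, $\mu=\mathbb E\phi(X)$ and $\nu_h=\mathbb E\psi(R)$. Define

$$\begin{aligned}
\Gamma(h)&=\mathbb E\big[(\phi(X)-\mu)\otimes(\psi(R)-\nu_h)\big],\\
B(h)&=\mathbb E\big[\|\phi(X)-\mu\|^2\,\|\psi(R)-\nu_h\|^2\big],\\
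V(h)&=\mathbb E\|\phi(X)-\mu\|^2\;\mathbb E\|\psi(R)-\nu_h\|^2 .
\end{aligned}$$

Then $\mathrm{HSIC}(h)=\|\Gamma(h)\|^2$ (Gretton et al., 2005). We write $\hat\Gamma,\hat B,\hat V$ for the same quantities computed under $P_n$. Adding a constant to $h$ changes none of $\|\Gamma\|,B,V$, nor their empirical versions.

## 3 The Mini-Batch Method

Algorithm 1 of Greenfeld and Shalit draws a batch $I$ of size $m\ge2$ and takes a gradient step on $\operatorname{tr}(K_IHL_IH)/(m-1)^2$. Here $K_I$ and $L_I$ are the Gram matrices of inputs and residuals, and $H$ is the centering matrix. This is stochastic gradient descent on the average of that quantity over all $\binom nm$ batches. We write $\hat h$ for any minimizer of this average over a class $\mathcal H$. The case $m=n$ is the criterion of Mooij et al. (2009).

**Lemma 1.** *The average loss over all batches is a positive multiple of*

$$\|\hat\Gamma(h)\|^2+\lambda\big(\hat B(h)+\tau\hat V(h)\big), \tag{3}$$

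*where $\lambda,\tau$ depend only on $m,n$ and satisfy*

$$\tfrac14\big(\tfrac1m-\tfrac1n\big)\le\lambda\le16\big(\tfrac1m-\tfrac1n\big),\qquad 0\le\tau\le1 .$$

*If the unbiased estimator of Song et al. (2012) is used on batches of any size $m\ge4$, then (3) holds with $\lambda=-1/(n-2)$ and $\tau=-1/(n-1)$.*

We abbreviate $B_\tau=B+\tau V$.

### 3.1 Understanding the Bias

Let $\nu_h(x)=\mathbb E[\psi(R)\mid X=x]$, and define the *shift sensitivity*

$$S(h)=\mathbb E\|\nu_h(X)-\nu_h\|^2 .$$

Let $Q$ be a target distribution with the same conditional law of $Y$ given $X$. For every loss $\ell\in\mathcal G$, the Cauchy-Schwarz inequality gives

$$\big|\mathbb E_Q\ell(R)-\mathbb E_P\ell(R)\big|=\Big|\mathbb E_P\Big[\Big(\tfrac{dQ}{dP}-1\Big)\langle\ell,\nu_h(X)-\nu_h\rangle\Big]\Big|\le\|\ell\|_{\mathcal G}\sqrt{\chi^2(Q\|P)\,S(h)} . \tag{4}$$

The density ratio need not be smooth. Although $S$ involves a conditional distribution, the bias term penalizes it without estimating that distribution.

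**Lemma 2.** *For every $P$ and $\tau$, with $\kappa(x)=\|\phi(x)-\mu\|^2$,*

$$B_\tau(h)=\mathrm{const}+\mathbb E\big[(\kappa(X)+\tau\mathbb E\kappa)\,\|\nu_h(X)-\nu_h\|^2\big],$$

*where the constant does not depend on $h$. For $0\le\tau\le1$, the last term lies between $(1-\|\mu\|)^2S(h)$ and $5S(h)$.*

*Proof.* Conditionally on $X$,

$$\mathbb E\big[\|\psi(R)-\nu_h\|^2\mid X\big]=1-\|\nu_h(X)\|^2+\|\nu_h(X)-\nu_h\|^2 .$$

Moreover $\|\nu_h(x)\|^2=\mathbb E\,l(Y-h(x),Y'-h(x))$, where $Y,Y'$ are independent labels at $x$. By translation invariance this does not depend on $h$. Finally, $(1-\|\mu\|)^2\le\kappa\le4$ and $\mathbb E\kappa\le1$. ∎

Since $X$ is not constant, $\|\mu\|<1$.

## 4 Theoretical Results

Assume that $|h|\le b$ for all $h\in\mathcal H$, and enlarge $b$ so that $P(|Y|\le b)\ge3/4$. Proofs not given here are in the appendix. Our first tool says that two hypotheses of low sensitivity nearly agree, up to a constant.

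**Lemma 3.** *For every $P$ and all $h,h'\in\mathcal H$,*

$$\operatorname{Var}(h-h')\le C\big(S(h)+S(h')\big).$$

*Under (1) with $f^\star\in\mathcal H$, we have $c\operatorname{Var}(f^\star-h)\le S(h)\le C\operatorname{Var}(f^\star-h)$.*

### 4.1 Robustness Against Arbitrary Covariate Shift

For $h^\circ\in\mathcal H$, let $\mathcal E=\{h^\circ-h-\mathbb E(h^\circ-h):h\in\mathcal H\}$. We call $r_n>0$ a *critical radius* of $\mathcal H$ if there is a function $\omega$, with $\omega(\delta)/\delta$ nonincreasing, such that for all $\delta\ge r_n$ and all $h^\circ$,

$$\max\Big\{\frac{\delta}{\sqrt n},\ \mathbb E\sup_{g\in\mathcal E,\|g\|\le\delta}\Big|\frac1n\sum_i\sigma_ig(X_i)\Big|\Big\}\le\omega(\delta)\le r_n\delta .$$

The $\sigma_i$ are independent random signs. This is the usual localized Rademacher complexity, and $r_n^2$ is the usual rate for least squares with bounded labels.

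**Theorem 4.** *Let $P$ be arbitrary, $2\le m\le n/2$ and $u\ge1$. With probability at least $1-3e^{-u}$,*

$$S(\hat h)\le C\Big(\inf_{h\in\mathcal H}\big\{S(h)+m\,\mathrm{HSIC}(h)\big\}+r_n^2+\frac{mu}{n}\Big),$$

*where $C$ depends only on $b$, $l$ and $\|\mu\|$.*

Since $\mathrm{HSIC}\le S$, a fixed batch size gives a sensitivity within a constant factor of the best in the class, plus a fast-rate term. By (4), the guarantee holds for all targets at once.

#### 4.1.1 The Well-Specified Case

**Corollary 5.** *If in addition (1) holds with $f^\star\in\mathcal H$, then with the same probability*

$$\operatorname{Var}(f^\star-\hat h)\le C\big(r_n^2+mu/n\big).$$

*Proof.* We have $S(f^\star)=\mathrm{HSIC}(f^\star)=0$. Apply Theorem 4 and Lemma 3. ∎

The noise needs no moments, symmetry or density. Each additional point in the batch costs as much in this bound as an additional parameter.

From now on we assume the following.

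**(A)** Model (1) holds, $\varepsilon$ has no atoms, and $X$ has a smooth positive density $p$ on $[0,1]^d$.

**Proposition 6.** *Assume (A), $f^\star=0$, $m\to\infty$ and $m=o(n)$. There are uniformly bounded classes $\mathcal H_n\ni f^\star$, each with two elements, for which $\operatorname{Var}(f^\star-\hat h)\ge cm/n$ with probability at least $1/4$ for all large $n$.*

### 4.2 Learnability: Exact Rates

Let $\mathcal H$ be the unit ball of the Hölder space $C^s([0,1]^d)$, where $s=1$ means Lipschitz. Assume $\|f^\star\|_{C^s}<1$ and $\theta:=d/s<2$. The loss does not determine the intercept, so we study the centered error $\hat g=f^\star-\hat h-\mathbb E_X(f^\star-\hat h)$. Define

$$\beta_a=1-\frac{2+\theta}{2(a+\theta)},\qquad\text{so that}\qquad\tfrac12=\beta_2<\beta_3<\cdots\to1 .$$

**Theorem 7.** *Assume (A). The following statements hold for every choice of minimizer.*

1. *If $m=o(\sqrt n)$, then $\|\hat g\|^2=O_P(n^{-2s/(2s+d)})$.*

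2. *If $m=\lfloor n^\beta\rfloor$ with $\beta_a<\beta<\beta_{a+1}$ for an integer $a\ge2$, then*
$$\|\hat g\|^2=n^{-\gamma(\beta)+o_P(1)},\qquad\gamma(\beta)=\min\Big\{\frac{2+\theta}{2(a+\theta)},\ \frac{4(1-\beta)}{2+\theta}\Big\}.$$
*If $a\ge3$ and the first term attains the minimum, then also $\|\hat g\|_\infty^2=n^{-1/(a+\theta)+o_P(1)}$.*

3. *If $m=n^{1-o(1)}$, or if the unbiased estimator is used with any batch size, then $\|\hat g\|\to0$ in probability, but $n^\eta\|\hat g\|\to\infty$ in probability for every $\eta>0$.*

The rate in part 1 is minimax optimal already for Gaussian noise (Stone, 1982). The exponent jumps down at every $\beta_a$. When $s\ge d$, the first term in $\gamma$ always attains the minimum, and the exponent is a pure staircase.

The lower bounds hold for every admissible $f^\star$ and noise law, including $f^\star=0$ with Gaussian noise. Note also that $\|\hat g\|^2_\infty=\sup_Q\mathbb E_Q\hat g^2$ is the error on the worst target. Its value in part 2 is the largest that smoothness permits, given $\|\hat g\|$. Large batches thus concentrate the error on small subpopulations, which is the behavior the loss was meant to prevent.

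## 5 Related Work

Greenfeld and Shalit (2020) prove uniform convergence of empirical HSIC. They relate HSIC to the regression error when $f^\star-h$ lies in a fixed ball of $\mathcal F$, a condition that excludes the oscillations behind Theorem 7. Saengkyongam et al. (2022) prove consistency of HSIC minimization over compact finite-dimensional classes, in the more general setting of instrumental variables. Brown and Wegkamp (2002) obtain parametric rates for a related distance from independence. Kalinke and Szabó (2024) and Wornbard et al. (2026) study estimation of, and inference on, the value of HSIC. None of these works gives a nonparametric rate for its minimizer.

The term $\hat V$ is, up to affine rescaling, the minimum error entropy criterion of Erdogmus and Principe (2002). Fan et al. (2016) bound its squared error by $n^{-1/6}$ for independent noise with a regular density, and by $n^{-1/2}$ for certain symmetric noises. The Fourier argument in Lemma 3 adapts theirs. Lemma 2 is a weighted kernel analogue of the equivalence between minimizing residual entropy and minimizing mutual information, which Yu et al. (2021) and Silvestrin et al. (2023) connect to covariate shift. Up to normalization, $S$ is the kernel measure of association of Deb et al. (2020).

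Mini-batching has been interpreted as regularization for optimal transport losses (Fatras et al., 2020). That an oscillating mean can imitate variance underlies the lower bounds of Wang et al. (2008). Rates indexed by a number of matched moments are familiar from finite mixtures (Heinrich and Kahn, 2018). In those two works, moment matching limits every estimator. Here the estimator itself matches the moments, and the batch size decides how many.

## 6 Conclusion

Small batches make the HSIC-loss rate-optimal under arbitrary independent noise, and robust to shifts that its input kernel cannot represent. Removing the bias, by enlarging the batch or by changing the estimator, destroys the optimal rate.

Our results concern global minimizers with fixed bandwidths. They establish a statistical mechanism by which large batches do harm, but they do not describe the path of gradient descent, which may contribute to the effect seen in experiments. The rates at the thresholds $\beta_a$, and the exact rates for $s\le d/2$, remain open.

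## References

- Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*
- Brown, Wegkamp (2002). Weighted minimum mean-square distance from independence estimation. *Econometrica.*
- Deb, Ghosal, Sen (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.
- Erdogmus, Principe (2002). An error-entropy minimization algorithm for supervised training of nonlinear adaptive systems. *IEEE Trans. Signal Process.*
- Fan, Hu, Wu, Zhou (2016). Consistency analysis of an empirical minimum error entropy algorithm. *Appl. Comput. Harmon. Anal.*
- Fatras, Zine, Flamary, Gribonval, Courty (2020). Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS.*
- Greenfeld, Shalit (2020). Robust learning with the Hilbert-Schmidt independence criterion. *ICML.*
- Gretton, Bousquet, Smola, Schölkopf (2005). Measuring statistical dependence with Hilbert-Schmidt norms. *ALT.*
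- Heinrich, Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*
- Kalinke, Szabó (2024). The minimax rate of HSIC estimation for translation-invariant kernels. arXiv:2403.07735.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces.*
- Mooij, Janzing, Peters, Schölkopf (2009). Regression by dependence minimization and its application to causal inference in additive noise models. *ICML.*
- Mooij, Peters, Janzing, Zscheischler, Schölkopf (2016). Distinguishing cause from effect using observational data: methods and benchmarks. *JMLR.*
- Saengkyongam, Henckel, Pfister, Peters (2022). Exploiting independent instruments: identification and distribution generalization. *ICML.*
- Silvestrin, Yu, Hoogendoorn (2023). Revisiting the robustness of the minimum error entropy criterion: a transfer learning case study. arXiv:2307.08572.
- Song, Smola, Gretton, Bedo, Borgwardt (2012). Feature selection via dependence maximization. *JMLR.*
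- Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- van der Vaart, Wellner (1996). *Weak Convergence and Empirical Processes.*
- Wang, Brown, Cai, Levine (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*
- Wornbard, Shen, Meunier, Gretton (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.
- Yu, Alesiani, Yu, Jenssen, Principe (2021). Measuring dependence with matrix-based entropy functional. *AAAI.*

## Appendix: Proofs

### A.1 Proof of Lemma 1

The batch statistic is unchanged if the features are first centered at their full-sample means. Let $K,L$ be the resulting $n\times n$ Gram matrices, whose rows sum to zero. Put

$$\mathsf h=\sum_{ij}K_{ij}L_{ij}=n^2\|\hat\Gamma\|^2,\qquad\mathsf b=\sum_iK_{ii}L_{ii}=n\hat B,\qquad\mathsf v=\operatorname{tr}K\operatorname{tr}L=n^2\hat V .$$

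With all indices ranging over $I$,

$$\operatorname{tr}(K_IHL_IH)=\sum K_{ij}L_{ij}-\frac2m\sum K_{ij}L_{iq}+\frac1{m^2}\sum K_{ij}L_{qr}.$$

Over the full sample, group the tuples by their number of distinct indices. The zero row sums give the following totals.

| distinct indices | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $K_{ij}L_{ij}$ | $\mathsf b$ | $\mathsf h-\mathsf b$ | | |
| $K_{ij}L_{iq}$ | $\mathsf b$ | $\mathsf h-3\mathsf b$ | $2\mathsf b-\mathsf h$ | |
| $K_{ij}L_{qr}$ | $\mathsf b$ | $\mathsf v+2\mathsf h-7\mathsf b$ | $12\mathsf b-4\mathsf h-2\mathsf v$ | $\mathsf v+2\mathsf h-6\mathsf b$ |

A tuple with $j$ distinct indices lies in $I$ with probability $(m)_j/(n)_j$, where $(\cdot)_j$ is the falling factorial. Collecting terms, the average trace is

$$\frac{m-1}{m\,(n)_4}\Big[J\mathsf h+n(n-m)(mn-m-n-1)\,\mathsf b+(n-m)(n-m-1)\,\mathsf v\Big],$$

where

$$J=(mn-n-2m)^2+m^2(n-3)+(n-m)(n-m-2).$$

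Thus $\lambda=(n-m)(mn-m-n-1)/J$. For $m<n$ we have $\tau=(n-m-1)/(mn-m-n-1)$, and for $m=n$ we take $\tau=0$. The stated bounds follow because, for $n\ge8$, $m^2n^2/16\le J\le m^2n^2$ and $mn/4\le mn-m-n-1\le mn$.

The unbiased estimator is a U-statistic, so its average over batches is its full-sample value. It averages $K_{ij}L_{ij}-2K_{ij}L_{iq}+K_{ij}L_{qr}$ over distinct indices, and it too is invariant under centering. By the table it equals

$$\frac1{n(n-3)}\Big[\mathsf h-\frac{n\,\mathsf b}{n-2}+\frac{\mathsf v}{(n-1)(n-2)}\Big].\qquad∎$$

### A.2 Proof of Lemma 3

Let $\chi_h(t)$ and $\chi_h(t|x)$ be the characteristic function and the conditional characteristic function of $Y-h(X)$. By (2),

$$S(h)=\int\mathbb E|\chi_h(t|X)-\chi_h(t)|^2\,d\Lambda_l(t).$$

With $g=h'-h$ we have $\chi_h(t|x)=e^{itg(x)}\chi_{h'}(t|x)$. Hence

$$\begin{aligned}|\chi_{h'}(t)|^2\operatorname{Var}(e^{itg})&\le\mathbb E\big|e^{itg(X)}\chi_{h'}(t)-\chi_h(t)\big|^2\\&\le2\,\mathbb E|\chi_{h'}(t|X)-\chi_{h'}(t)|^2+2\,\mathbb E|\chi_h(t|X)-\chi_h(t)|^2 .\end{aligned}$$

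For $|t|\le1/(4b)$ we have $|\chi_{h'}(t)|\ge\frac34\cos\frac12-\frac14\ge\frac25$. For the same $t$, with $X'$ an independent copy of $X$,

$$\operatorname{Var}(e^{itg})=\mathbb E\big[1-\cos t(g(X)-g(X'))\big]\ge\tfrac12t^2\operatorname{Var}g .$$

Integrating over these $t$ proves the first claim.

Under (1), take $h'=f^\star$ to get the lower bound on $S(h)$. For the upper bound, $S(h)\le\mathbb E\|\nu_h(X)-\mathbb E\psi(\varepsilon+\mathbb Eg)\|^2\le C\operatorname{Var}g$, since $\psi$ is Lipschitz. ∎

### A.3 A deviation bound

Fix $h^\circ\in\mathcal H$ and let $R^\circ=Y-h^\circ(X)$. From now on $\Gamma(g),B(g),V(g)$ refer to the residual $R^\circ+g(X)$. By invariance under constants, we may minimize (3) over $g\in\mathcal E$. Define

$$\Psi_g=\big(\phi(X),\ \psi(R^\circ+g(X)),\ \phi(X)\otimes\psi(R^\circ+g(X))\big),$$

$$W(g)=(P_n-P)(\Psi_g-\Psi_0),\qquad\zeta=\|(P_n-P)\Psi_0\|,\qquad\Delta(g)=\|W(g)\|+\zeta\|g\| .$$

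Since the features have unit norm, $V=(1-\|\mu\|^2)(1-\|\nu\|^2)$ and $B=V+4\langle\Gamma,\mu\otimes\nu\rangle$. So each $F\in\{\Gamma,B,V\}$ is a fixed polynomial map of $P\Psi_g$, and $\hat F$ is the same map of $P_n\Psi_g$. These maps have bounded first and second derivatives on bounded sets, and $\|P\Psi_g-P\Psi_0\|\le C\|g\|$. Therefore

$$\|\hat F(0)-F(0)\|\le C\zeta,\qquad\big\|\hat F(g)-\hat F(0)-F(g)+F(0)\big\|\le C\Delta(g). \tag{5}$$

**Lemma 8.** *Let $\rho\ge r_n$ and $u\ge1$. With probability at least $1-3e^{-u}$, we have $\zeta\le C\sqrt{u/n}$ and, for all $g\in\mathcal E$,*

$$\Delta(g)\le C\Big(1+\frac{\|g\|^2}{\rho^2}\Big)\Big(\omega(\rho)+\rho\sqrt{u/n}+u/n\Big).$$

*In particular, $\sup_{\|g\|\le\rho}\Delta(g)=O_P(\omega(\rho))$.*

*Proof.* We use Talagrand's inequality (Bousquet, 2002) in the following form. For functions bounded by $b'$ with variance at most $v$, the variable $T=\sup_f|(P_n-P)f|$ satisfies $T\le C(\mathbb ET+\sqrt{vu/n}+b'u/n)$ with probability at least $1-e^{-u}$.

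By (2), $\|W(g)\|^2$ is the integral of

$$\big|(P_n-P)\big[e^{i\xi\cdot X+itR^\circ}(e^{itg(X)}-1)\big]\big|^2$$

with respect to $\Lambda_l$ in $t$, and with respect to $\Lambda_k$ plus a unit mass at $0$ in $\xi$.

Fix $(\xi,t)$ and $\delta\ge r_n$. The real and imaginary parts of the bracket are $|t|$-Lipschitz functions of $g(X)$ that vanish at zero. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the supremum of the modulus over $\|g\|\le\delta$ has mean at most $C|t|\omega(\delta)$. Since $\omega(\delta)\ge\delta/\sqrt n\ge1/n$, Talagrand's inequality bounds its second moment by $Ct^2\omega(\delta)^2$. Integrating gives $\mathbb E\sup_{\|g\|\le\delta}\|W(g)\|\le C\omega(\delta)$.

Apply Talagrand's inequality again, now indexed by $g$ and a unit vector. With probability at least $1-e^{-u}$,

$$\sup_{\|g\|\le\delta}\|W(g)\|\le C\big(\omega(\delta)+\delta\sqrt{u/n}+u/n\big).$$

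Use this with $\delta=2^j\rho$ and with $u+j$ in place of $u$, for all $j\ge0$, and note that $\omega(2^j\rho)\le2^j\omega(\rho)$. The bound on $\zeta$ follows from $\mathbb E\zeta\le C/\sqrt n$ and bounded differences. ∎

### A.4 Proof of Theorem 4

Choose $h^\circ$ attaining the infimum to within $r_n^2$, and let $g\in\mathcal E$ correspond to $\hat h$. Since $\lambda\ge1/(8m)$, optimality and (5) give

$$\hat B_\tau(g)-\hat B_\tau(0)\le8m\|\hat\Gamma(0)\|^2\le Cm\big(\mathrm{HSIC}(h^\circ)+\zeta^2\big).$$

By Lemma 2 and (5), the left side is at least $cS(\hat h)-5S(h^\circ)-C\Delta(g)$.

Apply Lemma 8 with $\rho=K(r_n+\sqrt{u/n})$, where $K\ge1$. Together with Lemma 3 it gives

$$\Delta(g)\le\frac CK\big(\|g\|^2+\rho^2\big)\le\frac CK\big(S(\hat h)+S(h^\circ)+\rho^2\big).$$

Take $K$ to be a large constant and rearrange. ∎

### A.5 Proof of Theorem 7

Take $h^\circ=f^\star$, so that $R^\circ=\varepsilon$. The Hölder ball has uniform metric entropy $O(\epsilon^{-\theta})$. The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.7.1 and Lemma 3.4.2) therefore allows

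$$\omega(\delta)=C(\delta^{1-\theta/2}+\delta)/\sqrt n,\qquad r_n=Cn^{-1/(2+\theta)} .$$

Put $e_j=n^{-(2+\theta)/(2(j+\theta))}=n^{\beta_j-1}$. Up to polynomial gaps, $e_1\ll r_n^2\ll e_2\ll e_3\ll\cdots$.

Comparing $g\in\mathcal E$ with its Taylor polynomial on a cube of side $r\le 1$ gives $\|g\|_\infty\le C(r^{-d/2}\|g\|+r^s)$. Optimizing over $r$ yields, for $j\ge2$,

$$\|g\|_\infty\le C\|g\|^{2/(2+\theta)},\qquad\mathbb E|g|^j\le\frac C{\sqrt n}\Big(\frac{\|g\|^2}{e_j}\Big)^{(j+\theta)/(2+\theta)} . \tag{6}$$

By Lemmas 2, 3 and 8 and by (5), for $\rho\ge r_n$ and $|\tau|\le1$,

$$\sup_{\|g\|\le\rho}|\hat B_\tau(g)-\hat B_\tau(0)|=O_P(\rho^2). \tag{7}$$

**Step 1: expansion in moments.** A nonzero element of $\mathcal F$ or $\mathcal G$ is analytic and vanishes at infinity. It follows from (A) that the covariance operators of $\phi(X)$, $\psi(\varepsilon)$ and $\psi'(\varepsilon)$ are injective.

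Let $Z=\hat\Gamma(0)$. By the central limit theorem, $\sqrt nZ$ converges in law to a centered Gaussian $Z_\infty$ with covariance $\operatorname{Cov}\phi(X)\otimes\operatorname{Cov}\psi(\varepsilon)$. This operator is injective, so every nonzero orthogonal projection of $Z_\infty$ is almost surely nonzero.

Put $\psi_j=\mathbb E\psi^{(j)}(\varepsilon)/j!$. These vectors are linearly independent, because

$$\Big\|\sum_jc_j\psi_j\Big\|^2=\int|\mathbb Ee^{it\varepsilon}|^2\Big|\sum_jc_j\frac{(it)^j}{j!}\Big|^2d\Lambda_l(t).$$

Let $\Pi_a$ be the orthogonal projection onto $\mathcal F\otimes\operatorname{span}(\psi_1,\dots,\psi_a)$, and let $Z_a=Z-\Pi_aZ$. Taylor's formula for $\Gamma(g)$, together with (5), gives

$$\hat\Gamma(g)=Z+\sum_{j=1}^a\operatorname{Cov}(\phi,g^j)\otimes\psi_j+\mathrm{Rem}_a(g),\qquad\|\mathrm{Rem}_a(g)\|\le C\big(\mathbb E|g|^{a+1}+\Delta(g)\big). \tag{8}$$

Projecting off the range of $\Pi_a$, we obtain for every $g\in\mathcal E$

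$$\|\hat\Gamma(g)\|^2\ge\|Z_a\|^2-2\|Z\|\,\|\mathrm{Rem}_a(g)\| . \tag{9}$$

**Step 2: cancelling $\Pi_aZ$.** Let $N=\lceil\log n\rceil$ and $M=N^{2d+3}$. Let $\mathcal P$ be the space of polynomials of degree at most $N$ in each variable. Let $\mathsf T$ be the $L^2(P)$ projection onto $\mathcal P$, with kernel $K_N$.

For $q\in\mathcal P$, the inequalities of Nikolskii and Markov give $\|q\|_\infty\le CN^d\|q\|$ and $\|\nabla q\|_\infty\le CN^2\|q\|_\infty$. Thus $|K_N|\le CN^{2d}$, and each derivative costs a factor $CN^2$. Put $\alpha=(1-\|f^\star\|_{C^s})/2$.

**Lemma 9.** *Fix $a\ge1$ and $\eta>0$. Let $n$ be large and $0<A\le n^{-\eta}$. There is a union $\Omega$ of $M^d$ cubes, of side comparable to $A^{1/s}$, with the following property. If $t_1,\dots,t_a\in\mathcal P$ satisfy $\|t_j\|_\infty\le cMA^{j+\theta}$, then some smooth $g$ supported in $\Omega$ satisfies*

$$\|g\|_\infty\le CA,\qquad\|g\|_{C^s}\le\alpha,\qquad\mathsf Tg=t_1,\qquad\mathsf T(g^j)-t_j\ \text{ is constant for }j\le a .$$

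*Proof.* Fix a nonzero $D\in C_c^\infty((0,1)^d)$ with $\int D=0$, and put $c_j=\int D^j$. The functions $1,D,\dots,D^{a-1}$ are linearly independent, so there are $D_1,\dots,D_a\in C_c^\infty((0,1)^d)$ with $\int jD^{j-1}D_i=\mathbf 1\{i=j\}$. By the inverse function theorem, there are $\varrho>0$ and a continuous family $D^y\in D+\operatorname{span}(D_i)$, indexed by $y\in[-\varrho,\varrho]^a$, such that

$$\int(D^y)^j=c_j+y_j,\qquad j\le a .$$

Divide $[0,1]^d$ into $M^d$ equal cubes $I$ with lower corners $x_I$. Let $w=C_1A^{1/s}$ with $C_1\ge1$. For large $n$ we have $w\le1/M$. Let $\mathcal K$ be the compact convex set of $y\in\mathcal P^a$ with all $\|y_j\|_\infty\le\varrho$. For $y\in\mathcal K$ put

$$g_y(x)=A\sum_ID^{y(x_I)}\Big(\frac{x-x_I}w\Big).$$

The summands have disjoint supports, so $\|g_y\|_{C^s}\le CAw^{-s}\le\alpha$ if $C_1$ is large.

Let $v=(Mw)^d\ge MA^\theta$. We freeze $K_N(x,\cdot)p$ on each support, and then compare a Riemann sum with its integral:

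$$\begin{aligned}\frac{\mathsf T(g_y^j)(x)}{A^jv}&=\frac1{M^d}\sum_IK_N(x,x_I)\,p(x_I)\big(c_j+y_j(x_I)\big)+O\Big(\frac{N^{2d+2}}M\Big)\\&=c_j+y_j(x)+E_j(y)(x).\end{aligned}$$

Here $E_j(y)\in\mathcal P$ is continuous in $y$, and $\|E_j(y)\|_\infty\le CN^{2d+2}/M\le\varrho/2$. Take $c=\varrho/2$. Then $y\mapsto\big(t_j/(A^jv)-E_j(y)\big)_{j\le a}$ maps $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point. For this $y$ we have $\mathsf T(g_y^j)=t_j+A^jvc_j$, and $c_1=0$. ∎

Write the projection of $\psi(\varepsilon_i)-P_n\psi(\varepsilon)$ onto $\operatorname{span}(\psi_1,\dots,\psi_a)$ as $\sum_j\xi_{ij}\psi_j$. The $\xi_{ij}$ are bounded, sum to zero over $i$, and are independent of the inputs. Then

$$\Pi_aZ=\sum_j\Big(\frac1n\sum_i\xi_{ij}\phi(X_i)\Big)\otimes\psi_j .$$

Let $q_j=n^{-1}\sum_i\xi_{ij}K_N(\cdot,X_i)$, a polynomial with $P$-mean zero. Expanding in an orthonormal basis of $\mathcal P$ gives $\|q_j\|^2=O_P(N^d/n)$. Hence $\|q_j\|_\infty=o_P(M/\sqrt n)$.

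Say that $g$ *cancels* if $f^\star-g\in\mathcal H$, $\mathsf Tg=-q_1$, and $\mathsf T(g^j)+q_j$ is constant for all $j\le a$. Such a $g$ has mean zero, so it lies in $\mathcal E$. It also satisfies

$$\operatorname{Cov}(f,g^j)=-\frac1n\sum_i\xi_{ij}f(X_i)\qquad\text{for all }f\in\mathcal P .$$

The $j$th directional derivatives of $\phi$ have norm at most $(Cj)^{j/2}$. On the cube, $\phi$ is therefore within $(C/N)^{N/2}\le n^{-2}$ of its Taylor polynomial of degree $N$. By (8),

$$\hat\Gamma(g)=Z_a+\mathrm{Rem}_a(g)+O(n^{-2})\qquad\text{whenever }g\text{ cancels.} \tag{10}$$

Apply Lemma 9 with $A^{a+\theta}=n^{-1/2}$ and $t_j=-q_j$. With probability tending to one, this gives a cancelling $g^\circ$. By its height and support, and by (8) and Lemma 8,

$$\|g^\circ\|^2\le CM^de_a,\qquad\|\mathrm{Rem}_a(g^\circ)\|=o_P(n^{-1/2}). \tag{11}$$

**Step 3: the upper bound.** Let $a\ge1$ and $m=o(ne_{a+1})$. We claim that

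$$\|\hat g\|^2=O_P(\rho_0^2),\qquad\rho_0^2=M^de_a+r_n^2+(m/n)^{4/(2+\theta)} . \tag{12}$$

By Corollary 5 and (11), both $\|\hat g\|^2$ and $\|g^\circ\|^2$ are at most $e_{a+1}$ with probability tending to one. For these two functions, (6) gives

$$\frac m{\sqrt n}\,\mathbb E|g|^{a+1}\le\frac{Cm}{ne_{a+1}}\|g\|^2=o(1)\|g\|^2 .$$

Fix a failure probability, on which the constants $C'$ below may depend. The choice of $\rho_0$ ensures $(1+m/\sqrt n)\,\omega(\rho_0)\le C\rho_0^2$. Lemma 8 with $\rho=K\rho_0$, $K\ge1$, then gives $\|Z\|\le C'/\sqrt n$ and

$$\Big(1+\frac m{\sqrt n}\Big)\Delta(g)\le\frac{C'}K\big(\|g\|^2+\rho^2\big)\qquad\text{for all }g\in\mathcal E .$$

Compare (3) at $\hat g$ and at $g^\circ$, using (9), (10) and (11):

$$\hat B_\tau(\hat g)-\hat B_\tau(g^\circ)\le\frac{C'm}{\sqrt n}\big(\|\mathrm{Rem}_a(\hat g)\|+\|\mathrm{Rem}_a(g^\circ)\|+n^{-2}\big).$$

By Lemmas 2 and 3 and by (5), the left side is at least $c\|\hat g\|^2-C\|g^\circ\|^2-C\Delta(\hat g)-C\Delta(g^\circ)$. Combining these bounds with (8),

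$$c\|\hat g\|^2\le C\|g^\circ\|^2+\big(C'/K+o(1)\big)\big(\|\hat g\|^2+\|g^\circ\|^2+\rho^2\big).$$

Taking $K$ large proves (12).

**Step 4: the first lower bound.** Let $a\ge2$, and suppose $|\lambda|=O(n^{-\beta})$ with $\beta_a<\beta<1$. Fix $0<\eta<\beta-\beta_a$, and consider the ball $\|g\|^2\le n^\eta e_a$ in $\mathcal E$, which contains $g^\circ$.

On this ball, the penalty $\lambda\hat B_\tau$ varies by $o_P(1/n)$ because of (7), and $\Delta=o_P(n^{-1/2})$ uniformly. By (10) and (11),

$$\|\hat\Gamma(g^\circ)\|^2=\|Z_a\|^2+o_P(1/n).$$

Now apply (9) with $a-1$ in place of $a$. Uniformly over those $g$ in the ball with $\mathbb E|g|^a\le n^{-1/2}/\log n$,

$$\|\hat\Gamma(g)\|^2\ge\|Z_{a-1}\|^2-o_P(1/n).$$

The quantity $n(\|Z_{a-1}\|^2-\|Z_a\|^2)$ converges in law to $\|(\Pi_a-\Pi_{a-1})Z_\infty\|^2$, which is almost surely positive. So, with probability tending to one, $g^\circ$ has a strictly smaller objective than every such $g$. Therefore

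$$\|\hat g\|^2>n^\eta e_a\qquad\text{or}\qquad\mathbb E_X|\hat g|^a>n^{-1/2}/\log n . \tag{13}$$

In either case, (6) gives $\|\hat g\|^2\ge ce_a/\log n$.

**Step 5: the second lower bound.** In the setting of part 2, suppose that the second term in $\gamma(\beta)$ is strictly the smaller one. Put

$$\delta=(m/n)^{2/(2+\theta)}/\log n,\qquad G_n=\delta^{1-\theta/2}/n\asymp\omega(\delta)/\sqrt n .$$

Then $\delta^2$ exceeds $e_a$ by a power of $n$, and $\delta^{1+\theta/2}=o(m/n)=o(e_{a+1})$. On a ball $\|g\|\le C\delta$, the penalty therefore varies by $O_P(\delta^2/m)=o_P(G_n)$, and $\mathbb E|g|^{a+1}=o(\omega(\delta))$ by (6). By (9), uniformly over $\|g\|\le\delta/\log n$,

$$\|\hat\Gamma(g)\|^2\ge\|Z_a\|^2-o_P(G_n).$$

To prove that $\|\hat g\|>\delta/\log n$ with probability tending to one, it suffices to find $g\in\mathcal E$ with

$$\|g\|\le C\delta,\qquad\|\hat\Gamma(g)\|^2\le\|Z_a\|^2-c_nG_n, \tag{14}$$

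where $c_n$ is positive and bounded away from zero in probability.

*Construction.* Define $A$ by $A^{2+\theta}=\delta^2n^{-2\eta}$. For small enough $\eta>0$ and large $n$,

$$A^{2+\theta}\ge e_a,\qquad A\ge\delta n^{3\eta},\qquad A+A^\theta+\delta^{1/s}\le n^{-3\eta}.$$

Take $\Omega$ from Lemma 9. Divide $[0,1]^d$ into cells $I$ of side comparable to $\delta^{1/s}$, and discard those that meet $\Omega$. The discarded volume is $O(M^dA^\theta)$.

Fix a nonzero $D_0\in C_c^\infty((0,1)^d)$ that is orthogonal to all polynomials of degree less than $\lceil s\rceil$. Let $g_I$ be $\delta D_0$ rescaled to the cell $I$. For signs $\sigma=(\sigma_I)$, put $g_\sigma=\sum_I\sigma_Ig_I$. We choose the constant in the cell size so that $\|g_\sigma\|_{C^s}\le\alpha$.

Write $\tilde O$ for bounds that hold up to powers of $\log n$. Expanding $K_N(x,\cdot)p$ on each cell gives, uniformly in $x$ and $\sigma$,

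$$\mathsf Tg_\sigma=\tilde O(\delta^2),\qquad\mathsf T(g_\sigma^2)=\delta^2\!\int\! D_0^2+\tilde O\big(\delta^2(\delta^{1/s}+A^\theta)\big),\qquad\mathsf T(g_\sigma^j)=\tilde O(\delta^j)\quad(j\ge3).$$

By the choice of $\eta$, the $j$th $\tilde O$ term is $o(A^{j+\theta})$. Also $A^{j+\theta}\ge n^{-1/2}$ for $j\le a$. Hence, with probability tending to one, Lemma 9 supplies for every $\sigma$ a function $g'_\sigma$, supported in $\Omega$, such that $g^\sigma=g_\sigma+g'_\sigma$ cancels. Here we use that powers add over disjoint supports. Moreover $\|g'_\sigma\|\le\delta n^{-\eta/2}$ and $\|g^\sigma\|\le C\delta$.

*Linearization.* Let

$$W_0(g)=(P_n-P)\big[(\phi(X)-\mu)\otimes(\psi(\varepsilon+g)-\psi(\varepsilon))\big].$$

This map is additive over disjoint supports, and $\|W_0\|\le C\|W\|$. We have the exact identity

$$\hat\Gamma(g)=Z+\Gamma(g)+W_0(g)-(P_n\phi-\mu)\otimes P_n[\psi(\varepsilon+g)-\psi(\varepsilon)].$$

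At $g=g^\sigma$, the last term is $O_P(\delta/\sqrt n)$, and $W_0(g'_\sigma)=o_P(\omega(\delta))$ by Lemma 8. Thus $\mathrm{Rem}_a(g^\sigma)=W_0(g_\sigma)+o_P(\omega(\delta))$, uniformly in $\sigma$.

In $W_0(\pm g_I)$, replace $\psi(\varepsilon\pm g_I)-\psi(\varepsilon)$ by $\pm g_I\psi'(\varepsilon)$. The error has second moment $O(\delta^{4+\theta}/n)$. Summed in norm over the $O(\delta^{-\theta})$ cells and both signs, these errors are $O_P(\delta\,\omega(\delta))$.

Put $\Upsilon=(\phi(X)-\mu)\otimes(\psi'(\varepsilon)-\psi_1)$ and $v_I=P_n[g_I(X)\Upsilon]$. Since $Z_a\perp\mathcal F\otimes\psi_1$ and $\omega(\delta)^2=o(G_n)$, (10) gives, uniformly in $\sigma$,

$$\|\hat\Gamma(g^\sigma)\|^2=\|Z_a\|^2+2\sum_I\sigma_Iz_I+o_P(G_n),\qquad z_I=\langle Z_a,v_I\rangle .$$

*The gain.* In Hilbert-Schmidt norm and in probability,

$$\frac n{\delta^2}\sum_Iv_I\otimes v_I=\frac1{n\delta^2}\sum_{i,i'}\sum_Ig_I(X_i)g_I(X_{i'})\,\Upsilon_i\otimes\Upsilon_{i'}\ \longrightarrow\ \Big(\int D_0^2\Big)\,\mathbb E[\Upsilon\otimes\Upsilon].$$

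Indeed, the terms with $i=i'$ form an average of bounded independent variables, whose mean converges by Riemann sums. The remaining terms have total second moment $O(\delta^\theta)$, because $\mathbb E[\Upsilon\mid X]=0$ and two inputs share a cell with probability $O(\delta^\theta)$.

The limit is injective by Step 1. So $(n^2/\delta^2)\sum_Iz_I^2$ converges in law to an almost surely positive variable. Since $n\delta^\theta\ge1$, we also have $\mathbb E\|v_I\|^4\le C\delta^{4+2\theta}/n^2$, and hence $\sum_Iz_I^4=O_P(\delta^{4+\theta}/n^4)$. By Hölder's inequality,

$$\sum_I|z_I|\ge\frac{(\sum_Iz_I^2)^{3/2}}{(\sum_Iz_I^4)^{1/2}}\ge c_nG_n ,$$

with $c_n$ bounded away from zero in probability. The choice $\sigma_I=-\operatorname{sign}z_I$ proves (14).

**Step 6: conclusion.** Part 1 is (12) with $a=1$.

In part 2, the bound (12) and Steps 4 and 5 together give the exponent $\gamma(\beta)$. Suppose that $a\ge3$ and that the first term attains the minimum. Then (12) rules out the first alternative in (13), so

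$$\|\hat g\|_\infty^{a-2}\ge\frac{\mathbb E_X|\hat g|^a}{\|\hat g\|^2}\ge n^{-(a-2)/(2(a+\theta))-o_P(1)} .$$

The matching upper bound follows from (6).

In part 3, $|\lambda|=O(n^{-\beta})$ for every $\beta<1$. Step 4 therefore applies to every $a$, which gives $n^\eta\|\hat g\|\to\infty$.

For consistency, note that $\lambda\to0$ and $\sup_{\mathcal E}\Delta=O_P(n^{-1/2})$, so $\Gamma(\hat g)\to0$ in probability. The map $\Gamma$ is continuous on $\mathcal E$, which is compact in the uniform norm. If $\Gamma(g)=0$, then $\varepsilon+g(X)$ is independent of $X$ by (2), and so $g=0$ by Lemma 3. Hence $\|\hat g\|\to0$ in probability. ∎

### A.6 Proof of Proposition 6

Fix a nonzero $f\in\mathcal F$, and let $U=\operatorname{Cov}(\phi,f)\otimes\psi_1$. This is nonzero by Step 1 above. Put

$$g_n=\sqrt{c_2m/n}\;\sigma_n(x)+c_1f(x)/\sqrt n,\qquad\mathcal H_n=\{0,-g_n\},$$

where $\sigma_n$ is a $\pm1$ square wave in the first coordinate.

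As the frequency of $\sigma_n$ grows, the law of $(X,\sigma_n(X))$ converges weakly to that of $X$ paired with an independent sign. An independent sign contributes nothing to the cross-covariance. We may therefore choose the frequencies so large that

$$\sqrt n\,\Gamma(g_n)\to c_1U,\qquad\operatorname{Var}g_n\sim c_2m/n .$$

By Chebyshev's inequality, $\Delta(g_n)=O_P(\|g_n\|/\sqrt n)$. So (5) shows that $n\big(\|\hat\Gamma(g_n)\|^2-\|\hat\Gamma(0)\|^2\big)$ converges in law to

$$2c_1\langle Z_\infty,U\rangle+c_1^2\|U\|^2 .$$

For small $c_1>0$, there is $c_3>0$ such that this limit is below $-c_3$ with probability greater than $1/3$.

On the other hand, Lemmas 1–3 and (5) give

$$n\lambda\big(\hat B_\tau(g_n)-\hat B_\tau(0)\big)\le Cc_2+O_P(m^{-1/2}).$$

Choose $c_2$ with $Cc_2<c_3/2$. Then $\hat h=-g_n$ with probability at least $1/4$ for all large $n$. ∎
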